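# How Many Samples per Graph Does a Fused Graphical Model Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the joint estimation of $K$ Gaussian graphical models on $p$ variables when $K$ is large and each model contributes only $n$ samples. The fused multiple graphical lasso ties together the off-diagonal entries of adjacent precision matrices and leaves the diagonals free. We show that it is inconsistent for every fixed $n$, however it is tuned, and we determine what can be achieved instead.

Our first main result is a necessary and sufficient condition. Let the diagonal and the entries on a graph $H$ vary freely, and let the other entries be shared. A shared entry can be estimated at the rate $K^{-1/2}$ if and only if its endpoints are not globally linked, in the sense of rigidity theory, in the cone over $H$ in $\mathbb R^n$. A rank computation gives the required $n$ to within one sample.

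Our second main result is the minimax rate of graph recovery under sequential fusion. With $N$ initial edges and changes, and partial correlations at least $\kappa$, the number of misidentified neighborhoods is of order $N\log(pK)/(n\kappa^2)$ as soon as $n\ge2$. Nothing is assumed about diagonals, eigenvalues, degrees or the spacing of changes. For $n=1$, the rate is larger by exactly the square root of the variance inflation factor.

## 1 Introduction

A Gaussian graphical model encodes conditional independence in the zeros of a precision matrix. A single graph is commonly estimated by the graphical lasso [10]. Misra, Vuffray and Lokhov [21] showed that $O(d\kappa^{-2}\log p)$ identically distributed samples determine a graph of degree $d$ with partial correlations at least $\kappa$, whatever its condition number. In many studies, however, the distribution changes from one subject or time point to the next, and each distribution is observed only a few times.

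Fused estimators address this by tying neighboring models together. Danaher et al. [8] used a pairwise fused penalty. Yang, Lu, Shen, Wonka and Ye [26] introduced the sequential version, the fused multiple graphical lasso (FMGL), and characterized when its solution is block diagonal. Statistical guarantees for related methods require many samples per distribution or restrict how the whole matrix moves. Kolar and Xing [16] and Gibberd and Roy [12] assume long stationary segments. Fattahi and Gómez [9] need a growing number of samples per graph, or smooth variation. Tran et al. [23] allow arbitrary weights on a common graph, with bounded eigenvalues and more than $3d$ samples per graph. Zhang et al. [27] pool the data, which requires the average covariance to be close to the inverse of a sparse matrix.

This paper starts from a feature of the penalty in [26]: it runs over $i\ne j$ only. The model behind FMGL therefore has $pK$ free diagonal entries, and every unfused edge adds $K$ more parameters. This is an incidental parameter problem in the sense of Neyman and Scott [22]. We ask how many samples per graph are needed before fusion gives the benefit of pooling. The answer has three parts.

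* FMGL is inconsistent for every fixed $n$, even when all graphs are identical (Theorem 2.1).
* For any set of unfused entries, the number of samples per graph needed to estimate a shared entry at the parametric rate is exactly a global rigidity threshold (Theorem 3.1).
* In the sequential model, two samples per graph give the minimax rate that one would have with known diagonals, with no condition number assumption. With one sample per graph, a dependence on conditioning is unavoidable, and we find its exact order (Theorem 4.1).

We also treat unfused entries at unknown positions, and give a convex estimator for well-conditioned models.

Several ingredients are classical. Conditioning on a sufficient statistic for incidental parameters is the method of Andersen [1]. Our converse follows the mixture argument of Lindsay [18] and the zero-information argument of Chamberlain [5]. The signs of a Gaussian field, given its absolute values, are known to form an Ising model [19]. Rigidity has been applied to graphical models before, to decide when the maximum likelihood estimator of a single model exists [14, 2]. Our recovery procedure combines sign comparisons, as in Manski's panel estimator [20], with selection by pairwise tests, as in Birgé [3].

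### 1.1 Notation

The data sets $\mathbf X^{(1)},\dots,\mathbf X^{(K)}\in\mathbb R^{n\times p}$, with $p\ge2$, are independent. The rows of $\mathbf X^{(k)}$ are independent $N(0,\mathbf\Sigma^{(k)})$ vectors. We write $\mathbf\Theta^{(k)}=(\mathbf\Sigma^{(k)})^{-1}$ and $\mathbf S^{(k)}=\mathbf X^{(k)T}\mathbf X^{(k)}/n$, and $\mathbf J^{(k)}$ for the off-diagonal part of $\mathbf\Theta^{(k)}$. The columns of a data matrix $\mathbf X$ are $x_1,\dots,x_p$. The Euclidean norm is $|\cdot|$, the number of nonzero entries is $\|\cdot\|_0$, and $\Phi$ is the standard normal distribution function. Positive constants $c,C$ may change from line to line.

Section 2 treats FMGL and the conditional likelihood. Section 3 proves the rigidity criterion. Section 4 treats graph recovery, and Section 5 concludes.

## 2 Fused models and the conditional likelihood

For $\lambda_1,\lambda_2>0$, FMGL minimizes

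$$\sum_{k=1}^K\Big(-\log\det\mathbf\Theta^{(k)}+\operatorname{tr}(\mathbf S^{(k)}\mathbf\Theta^{(k)})\Big)+P(\mathbf J),$$

$$P(\mathbf J)=\lambda_1\sum_{k=1}^K\sum_{i\ne j}|\mathbf J^{(k)}_{ij}|+\lambda_2\sum_{k=1}^{K-1}\sum_{i\ne j}|\mathbf J^{(k)}_{ij}-\mathbf J^{(k+1)}_{ij}|.$$

For fixed $n$, its diagonal estimates remain noisy as $K$ grows. This noise also biases the fused entries.

**Theorem 2.1.** *For every $n\ge1$ there is a $4\times4$ precision matrix $\mathbf\Theta$, with off-diagonal part $\mathbf J$, such that the following holds. If $\mathbf\Theta^{(k)}=\mathbf\Theta$ for all $k$, then almost surely the FMGL solution satisfies*

$$\liminf_{K\to\infty}\ \inf_{\lambda_1,\lambda_2>0}\ \frac1K\sum_{k=1}^K\|\widehat{\mathbf J}^{(k)}-\mathbf J\|_F^2>0 .$$

*Proof.* For an off-diagonal symmetric $\mathbf J$ and a positive vector $s$, let the diagonal matrix $\mathbf D$ minimize $-\log\det(\mathbf J+\mathbf D)+\sum_is_i\mathbf D_{ii}$. Put $\mathbf W(\mathbf J,s)=(\mathbf J+\mathbf D)^{-1}$. The minimizer exists by Hadamard's inequality, is unique, and is characterized by $\operatorname{diag}\mathbf W=s$. It is smooth in $(\mathbf J,s)$ by the implicit function theorem.

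Let $s^{(k)}=\operatorname{diag}\mathbf S^{(k)}$. The diagonal optimality conditions give $(\widehat{\mathbf\Theta}^{(k)})^{-1}=\mathbf W(\widehat{\mathbf J}^{(k)},s^{(k)})$. When the off-diagonal conditions are summed over $k$, the fusion terms cancel:

$$\frac1K\sum_k\Big(\mathbf W_{ij}(\widehat{\mathbf J}^{(k)},s^{(k)})-\mathbf S^{(k)}_{ij}\Big)=\frac{\lambda_1}{K}\sum_k\gamma_{ij}^{(k)},\qquad \gamma^{(k)}_{ij}\in\partial|\widehat{\mathbf J}^{(k)}_{ij}|. \tag{1}$$

Take $\mathbf\Sigma$ block diagonal with blocks $\mathbf\Sigma_0$ and $2\mathbf\Sigma_0$, where $\mathbf\Sigma_0$ is $2\times 2$ with unit variances and correlation $r>0$. Suppose that the error tends to zero along a subsequence, for some choice of tunings.

The function $\mathbf W$ is uniformly continuous on compact sets, and $|\mathbf W_{ij}|\le\sqrt{s_is_j}$. The $s^{(k)}$ are independent and identically distributed, positive and square integrable. By the strong law, on an event of probability one that does not depend on the tuning, the left side of (1) tends to

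$$b_{ij}=\mathbb E\,\mathbf W_{ij}(\mathbf J,s)-\mathbf\Sigma_{ij}.$$

The averages of $\gamma_{12}^{(k)}$ and $\gamma_{34}^{(k)}$ both tend to $-1$, so $b_{12}=b_{34}$. Scaling gives $b_{34}=2b_{12}$. Hence $b_{12}=0$.

On the other hand, with $t=r/(1-r^2)$,

$$\mathbf W_{12}=\frac{\sqrt{1+4t^2s_1s_2}-1}{2t}=ts_1s_2-t^3(s_1s_2)^2+O\big(t^5(s_1s_2)^3\big).$$

We have $\mathbb Es_1s_2=1+2r^2/n$ and $\mathbb E(s_1s_2)^2=(1+2/n)^2+O(r^2)$. Therefore

$$b_{12}=-\tfrac2n\big(1+\tfrac2n\big)r^3+O(r^5),$$

which is nonzero for small $r$. This is a contradiction. ∎

The free entries can be removed by conditioning. Let $H$ be a graph on $\{1,\dots,p\}$ whose edges are the *unfused* pairs. The other pairs $i\ne j$ are *shared*. Define

$$\Gamma(\mathbf X)=\big(x_i^Tx_j:\ i=j\text{ or }ij\in H\big).$$

Let $Q_z$ be the law of a standard Gaussian $n\times p$ matrix given $\Gamma=z$. It is carried by the compact fiber $\Gamma^{-1}(z)$.

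Write $\mathbf\Theta=\mathbf A+\mathbf J$, where $\mathbf J$ is supported on the shared pairs and $\mathbf A$ vanishes on them. Then $\operatorname{tr}(\mathbf A\mathbf X^T\mathbf X)$ is a function of $\Gamma(\mathbf X)$. So the law of $\mathbf X$ given $\Gamma(\mathbf X)$ does not involve $\mathbf A$. Its negative log likelihood is the convex function

$$\ell(\mathbf J;\mathbf X)=\tfrac12\operatorname{tr}(\mathbf J\mathbf X^T\mathbf X)+\log\int e^{-\frac12\operatorname{tr}(\mathbf J\mathbf Y^T\mathbf Y)}\,Q_{\Gamma(\mathbf X)}(d\mathbf Y). \tag{2}$$

When $H$ is empty, $Q_z$ is a product of uniform laws on spheres. In that case conditioning preserves the screening rule of [26].

**Proposition 2.2.** *Let $H$ be empty. The function $\frac2n\sum_k\ell(\mathbf J^{(k)};\mathbf X^{(k)})+P(\mathbf J)$ has a minimizer. It has a minimizer that is block diagonal for a given partition if and only if FMGL does.*

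*Proof.* The matrix $\mathbf X$ lies in the support of $Q_{\Gamma(\mathbf X)}$. Hence $\ell(\mathbf J;\mathbf X)\ge-\delta\|\mathbf J\|_F-C_\delta$ for every $\delta>0$, and the objective is coercive.

Its optimality conditions are the off-diagonal conditions of FMGL, with the fitted covariance replaced by the conditional mean of $\mathbf Y^T\mathbf Y/n$. For block diagonal $\mathbf J$, the blocks of $\mathbf Y$ are independent and symmetric. So this mean vanishes across blocks, and the objective splits over blocks.

In both problems, the blockwise minimizers are therefore optimal exactly when, for each pair $i,j$ in different blocks, $-(\mathbf S_{ij}^{(k)})_k$ is a subgradient at zero of the penalty for that entry. ∎

## 3 The sample threshold for a shared entry

Fix $H$, $n$ and $M>1$. Consider all sequences $\mathbf\Theta^{(k)}=\mathbf A^{(k)}+\mathbf J$ with eigenvalues in $[1/M,M]$. The shared part $\mathbf J$ is common to all graphs, and the $\mathbf A^{(k)}$ are otherwise arbitrary. For a shared pair $ij$, let

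$$R_K(ij)=\inf_{\widehat J}\ \sup\ \mathbb E(\widehat J-\mathbf J_{ij})^2,$$

where the supremum is over these sequences. Constants in this section may depend on $p,H,n,M$.

Call $ij$ *globally linked in dimension $n$* if, for almost every $\mathbf X\in\mathbb R^{n\times p}$ and every $\mathbf Y\in\mathbb R^{n\times p}$,

$$\Gamma(\mathbf Y)=\Gamma(\mathbf X)\quad\Longrightarrow\quad y_i^Ty_j=x_i^Tx_j .$$

Geometrically, place vertex $i$ at $x_i$ and join every vertex to a new vertex at the origin. The resulting graph is the cone over $H$, and $\Gamma$ records its edge lengths. The definition is thus the usual one of rigidity theory [15], applied to this cone in $\mathbb R^n$.

**Theorem 3.1.** *If $ij$ is not globally linked in dimension $n$, then $c/K\le R_K(ij)\le C/K$. Minimizing the conditional likelihood (2) attains this rate for all such pairs at once. If $ij$ is globally linked in dimension $n$, then $KR_K(ij)\to\infty$.*

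Samples can be discarded, so there is a threshold $n^*(ij)$ such that the parametric rate is attainable exactly when $n\ge n^*(ij)$. We describe this threshold before giving the proofs.

A *stress* of $\mathbf X$ on a graph is a symmetric matrix $\mathbf\Omega$, supported on the diagonal and the edges, with $\mathbf X\mathbf\Omega=0$. Let $\nu(ij)$ be the least $n$ such that, for almost every $\mathbf X\in\mathbb R^{n\times p}$, all stresses on $H+ij$ have $\mathbf\Omega_{ij}=0$. It is found by comparing the ranks of two linear systems at a random $\mathbf X$.

**Corollary 3.2.**

* *(a) $n^*(ij)$ equals $\nu(ij)-1$ or $\nu(ij)$.*
* *(b) If deleting $s$ other vertices separates $i$ from $j$ in $H$, then $n^*(ij)\le s+1$.*
* *(c) One sample suffices if and only if no path of $H$ joins $i$ to $j$. Two suffice if and only if no cycle of $H$ contains both.*
* *(d) If $n\ge2$ and $H$ is $n(n-1)$-connected, then $n^*(ij)>n$ for every shared pair.*

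We need two lemmas. The first is essentially due to Connelly [6].

**Lemma 3.3.** *For almost every $\mathbf X$, the image of $\Gamma$ is a smooth manifold near $\Gamma(\mathbf X)$, and $\Gamma$ is a submersion onto it at every $\mathbf Y$ in the fiber of $\mathbf X$. All these $\mathbf Y$ have the same stresses on $H$.*

*Proof.* Let $r$ be the maximal rank of $d\Gamma$. The image is semialgebraic of dimension $r$. By stratification and the semialgebraic Sard theorem [4], two sets have dimension less than $r$: the points near which the image is not an $r$-manifold, and the images of points of rank less than $r$.

The preimage of their union is semialgebraic. It has empty interior, since every open set has an $r$-dimensional image. So it is null, which proves the first claim. The stresses of $\mathbf Y$ form the annihilator of the range of $d\Gamma$ at $\mathbf Y$. This range is the tangent space at $\Gamma(\mathbf X)$, which proves the second. ∎

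The next lemma shows that conditioning loses information entry by entry.

**Lemma 3.4.** *Let $\mathbf B$ be symmetric and supported on shared pairs. Then $\operatorname{tr}(\mathbf B\mathbf X^T\mathbf X)$ is almost everywhere a function of $\Gamma(\mathbf X)$ if and only if $\mathbf B$ is supported on globally linked pairs.*

*Proof.* For a globally linked pair, $x_i^Tx_j$ almost everywhere equals the maximum of $y_i^Ty_j$ over the fiber. This proves sufficiency.

For necessity, let $\mathbf D$ be a diagonal sign matrix. The map $\mathbf X\mapsto\mathbf X\mathbf D$ preserves Lebesgue measure, and $\Gamma(\mathbf X\mathbf D)$ is a function of $\Gamma(\mathbf X)$. So $\mathbf D\mathbf B\mathbf D$ has the same property as $\mathbf B$. Moreover,

$$2^{-p}\sum_{\mathbf D}\mathbf D_{ii}\mathbf D_{jj}\operatorname{tr}(\mathbf D\mathbf B\mathbf D\mathbf X^T\mathbf X)=2\mathbf B_{ij}\,x_i^Tx_j .$$

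Thus $\mathbf B_{ij}\ne0$ implies $x_i^Tx_j=f(\Gamma(\mathbf X))$ almost everywhere, for some $f$.

Suppose that $ij$ is not globally linked. Then some $\mathbf X$ satisfying Lemma 3.3 has a point $\mathbf Y$ in its fiber with $y_i^Ty_j\ne x_i^Tx_j$. Choose neighborhoods of $\mathbf X$ and $\mathbf Y$ on which this inner product has disjoint ranges. Since $\Gamma$ is a submersion at both points, $f$ takes values in both ranges at almost every point of the manifold near $\Gamma(\mathbf X)$. This is impossible. ∎

*Proof of Theorem 3.1.*

**Sufficiency.** The bound $R_K\ge c/K$ follows by comparing two constant sequences at distance of order $K^{-1/2}$.

Let $\mathcal V$ be the space of symmetric matrices supported on the shared pairs that are not globally linked. Let $\mathbf J_0$ be the component of $\mathbf J$ in $\mathcal V$. By Lemma 3.4, the conditional law of the data depends only on $\mathbf J_0$. Put $R=M\sqrt p$, so that $\|\mathbf J_0\|_F\le R$. Let $\widehat{\mathbf J}$ minimize

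$$L=\frac1K\sum_k\ell(\,\cdot\,;\mathbf X^{(k)})$$

over the ball of radius $R$ in $\mathcal V$.

The Hessian of $\ell$ in direction $\mathbf B$ is the conditional variance of $\frac12\operatorname{tr}(\mathbf B\mathbf Y^T\mathbf Y)$. On a fiber, $\|\mathbf Y\|_F=\|\mathbf X\|_F$. So for every parameter in the ball, the conditional density with respect to $Q_{\Gamma(\mathbf X)}$ is at least $e^{-R\|\mathbf X\|_F^2}$. Throughout the ball, therefore,

$$\nabla^2\ell(\,\cdot\,;\mathbf X)\succeq\mathbf G(\mathbf X):=e^{-R\|\mathbf X\|_F^2}\,\nabla^2\ell(0;\mathbf X).$$

The matrix $\mathbf G$ is bounded. By Lemma 3.4, its mean under precision $M\mathbf I$ is positive definite on $\mathcal V$. Every density in the model is at least $M^{-np}$ times the density under that precision. Hence $\mathbb E\,\mathbf G(\mathbf X^{(k)})\succeq c\mathbf I$ uniformly.

By Chebyshev's inequality, $L$ is $(c/2)$-strongly convex on the ball, except with probability $C/K$. On this event,

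$$\|\widehat{\mathbf J}-\mathbf J_0\|_F\le(2/c)\,\|\nabla L(\mathbf J_0)\|_F .$$

The scores $\nabla\ell(\mathbf J_0;\mathbf X^{(k)})$ are independent and centered, with norm at most $\|\mathbf X^{(k)}\|_F^2$. Since the error never exceeds $2R$, we get $\mathbb E\|\widehat{\mathbf J}-\mathbf J_0\|_F^2\le C/K$.

**Necessity.** Let $ij$ be globally linked. Let $\pi$ be uniform on a small open ball around $\mathbf I$ in the space of free parts $\mathbf A$. For bounded $h$ with $\int h\,d\pi=0$ and small $\epsilon$, draw $\mathbf A$ from $(1+\epsilon h)\pi$ and put

$$\mathbf\Theta=\mathbf A+\epsilon(e_ie_j^T+e_je_i^T).$$

Let $P_\epsilon$ be the marginal law of one data set. The joint likelihood ratio of $(\mathbf A,\mathbf X)$ relative to $\epsilon=0$ is

$$(1+\epsilon h(\mathbf A))\,(\det\mathbf\Theta/\det\mathbf A)^{n/2}\,e^{-\epsilon x_i^Tx_j}.$$

It is differentiable in $L^2$ at zero. Conditional expectation is a contraction, so $dP_\epsilon/dP_0$ is differentiable in $L^2(P_0)$, with derivative

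$$\sigma_h=\mathbb E[h(\mathbf A)\mid\mathbf X]+\Big(n\,\mathbb E[(\mathbf A^{-1})_{ij}\mid\mathbf X]-x_i^Tx_j\Big).$$

Let $\mathcal H$ be the space of centered functions of $\Gamma(\mathbf X)$ in $L^2(P_0)$. The posterior of $\mathbf A$ depends only on $\Gamma(\mathbf X)$, and $ij$ is globally linked. So both terms of $\sigma_h$ lie in $\mathcal H$.

As $h$ varies, the first term ranges over a dense subspace of $\mathcal H$. Indeed, if $f\in\mathcal H$ is orthogonal to that subspace, then $\mathbb E[f\mid\mathbf A]=0$ for almost every $\mathbf A$ in the ball. Up to a positive factor, this is the Laplace transform of $f$ times the image of Lebesgue measure under $\Gamma$. Uniqueness of Laplace transforms gives $f=0$.

For any $\delta>0$ we can therefore choose $h$ with $\|\sigma_h\|_{L^2}\le\delta$. Take $\epsilon=1/(2\delta\sqrt K)$. The chi-square divergence of $P_\epsilon^{\otimes K}$ from $P_0^{\otimes K}$ is then at most $e^{1/4+o(1)}-1$, so their total variation distance is eventually below $1/2$. Both laws are mixtures of sequences in the model, with $\mathbf J_{ij}=\epsilon$ and $\mathbf J_{ij}=0$ respectively. Le Cam's two-point inequality gives $\liminf KR_K\ge c/\delta^2$, with $c$ universal. Let $\delta\to0$. ∎

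*Proof of Corollary 3.2.* (a) For $n=\nu$ and almost every $\mathbf X$, the differential of $x_i^Tx_j$ is not a combination of the components of $d\Gamma$. So $x_i^Tx_j$ is not constant on the fiber, and $n^*\le\nu$.

The other inequality is a result of Garamvölgyi [11], and we include a short proof. Let $n=\nu-2\ge1$. Almost every configuration with $n+1$ rows has a stress on $H+ij$ with $\mathbf\Omega_{ij}=1$. Thus, for almost every $\mathbf X$ and almost every $w\in\mathbb R^p$, there is such a stress $\mathbf\Omega_w$ of $\mathbf X$ with $\mathbf\Omega_ww=0$.

Let $\mathbf Y$ be in the fiber of $\mathbf X$. Choose $w$ so that $\mathbf\Omega_w$ and $\mathbf\Omega_{w+u}$ exist for every row $u$ of $\mathbf Y$. The difference $\mathbf\Delta=\mathbf\Omega_w-\mathbf\Omega_{w+u}$ is a stress of $\mathbf X$ on $H$, so $\mathbf\Delta u=0$ by Lemma 3.3. Therefore

$$0=u^T(\mathbf\Omega_w-\mathbf\Delta)(w+u)=u^T\mathbf\Omega_wu .$$

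Summing over rows gives $\operatorname{tr}(\mathbf\Omega_w\mathbf Y^T\mathbf Y)=0=\operatorname{tr}(\mathbf\Omega_w\mathbf X^T\mathbf X)$. The two Gram matrices agree on the diagonal and on $H$, so they agree at $ij$. Hence $n^*\ge\nu-1$.

(b) Take $n=s+1$. Reflect the columns in the component of $i$ across the hyperplane spanned by the $s$ separating columns. This preserves $\Gamma$ and almost surely changes $x_i^Tx_j$.

(c) Sufficiency follows from (b) and Menger's theorem. For $n=1$, the map $\Gamma$ determines all absolute values and the relative signs along a path. For $n=2$, it determines all lengths, and the angles along a cycle up to sign. The signed angles must add to zero modulo $2\pi$. For almost every $\mathbf X$, this leaves only the original signs and their common reversal, and both give the same $x_i^Tx_j$.

(d) Every $d(d+1)$-connected graph is generically globally rigid in $\mathbb R^d$ [25]. Its cone is then generically globally rigid in $\mathbb R^{d+1}$ [7], so all pairs are globally linked. Take $d=n-1$. ∎

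## 4 Graph recovery in the sequential fused model

We now return to free diagonals, let $p$ grow, and allow each edge to change at its own times. Put $\mathbf J^{(0)}=0$. For $0<\kappa\le1$, let $\mathcal F(N,\kappa,\chi)$ consist of the positive definite sequences satisfying

$$\sum_{k=1}^K\|\mathbf J^{(k)}-\mathbf J^{(k-1)}\|_0\le N,\qquad 
\frac{|\mathbf\Theta^{(k)}_{ij}|}{\sqrt{\mathbf\Theta_{ii}^{(k)}\mathbf\Theta_{jj}^{(k)}}}\ge\kappa\ \text{ on edges},\qquad 
\mathbf\Theta_{ii}^{(k)}\mathbf\Sigma_{ii}^{(k)}\le\chi .$$

The last product is the variance inflation factor, and $\chi=\infty$ is allowed. Let $\mathrm{Err}$ be the number of pairs $(i,k)$ for which the estimated neighborhood of $i$ in graph $k$ is not exactly right. Define

$$\rho=\frac{\omega N\log(pK)}{n\kappa^2},\qquad \omega=\begin{cases}1,&n\ge2,\\ \sqrt\chi,&n=1.\end{cases}$$

Constants in this section are universal, except in Section 4.4.

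**Theorem 4.1.**

* *(a) On every member of $\mathcal F(N,\kappa,\chi)$, Algorithm 1 has $\mathrm{Err}\le C\rho$ with probability at least $1-1/(pK)$. It does not use $N$.*
* *(b) Let $p\ge3$, $N\ge8$, $\kappa\le1/4$, $\chi\ge12$ and $0<\varepsilon<1$. Suppose that*
$$CN/\varepsilon\le\rho\le(pK)^{-\varepsilon}K\min(p,N).$$
*Then every estimator has $\mathrm{Err}\ge c\varepsilon\rho$ with probability at least $1/2$ on some member of the class. For $n\ge2$, this holds even if all diagonal entries are known to equal one.*

Reporting empty graphs gives $\mathrm{Err}\le K\min(p,N)$. The upper restriction in (b) thus asks that $\rho$ be polynomially smaller than this trivial bound.

### 4.1 A tournament of sign tests

Fix a vertex $i$. A *candidate* is a sequence $\theta=(\theta^{(1)},\dots,\theta^{(K)})$ of possible off-diagonal parts of row $i$, with $\theta^{(0)}=0$. The true sequence is $\theta^*$.

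Let $v(\theta)$ count the pairs $(j,k)$ with $\theta_j^{(k)}\ne\theta_j^{(k-1)}$. The *pattern* of $\theta$ records these pairs and whether each new value is zero. There are at most $(2pK)^v$ patterns with a given $v$. A pattern determines all supports, and its candidates depend linearly on at most $v$ parameters. For a challenger $\phi$, put

$$B(\phi,\theta)=\{k:\operatorname{supp}\phi^{(k)}\not\subseteq\operatorname{supp}\theta^{(k)}\},\qquad V(\phi,\theta)=(v(\phi)+v(\theta))\log(pK).$$

If $n\ge2$, split each data set into $\lfloor n/2\rfloor$ blocks of two rows. If $n=1$, each row is a block. In a block from data set $k$, write $x$ for column $i$ and put $a_\theta=-\sum_{j\ne i}\theta_j^{(k)}x_j$. Each active block casts a vote for $\phi$ against $\theta$.

* For $n\ge2$, all blocks are active. With $\bar a=a/|a|$ and $\bar0=0$, the vote is
$$g(\phi,\theta)=\operatorname{sign}\langle x,\bar a_\phi-\bar a_\theta\rangle .$$
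* For $n=1$, put $\eta_\theta=|x|a_\theta$. The block is active if $|\eta_\phi|\le1$, and the vote is
$$g(\phi,\theta)=(\operatorname{sign}x-\tanh\eta_\theta)\operatorname{sign}(\eta_\phi-\eta_\theta).$$

Let $T(\phi,\theta)$ be the sum of the votes of the active blocks with $k\in B(\phi,\theta)$, and let $m(\phi,\theta)$ be their number. Call $\theta$ *unbeaten* if

$$T(\phi,\theta)\le C_0\sqrt{m(\phi,\theta)V(\phi,\theta)}\quad\text{for all }\phi .$$

Set $\beta=C_1\omega\log(pK)/(n\kappa^2)$. The constants $C_0$ and then $C_1$ are chosen large enough.

> **Algorithm 1.** For each vertex $i$:
>
> 1. Form the set $\mathcal U$ of unbeaten candidates.
> 2. Keep those $\theta\in\mathcal U$ with $|B(\theta,\phi)|\le\beta(v(\theta)+v(\phi))$ for all $\phi\in\mathcal U$.
> 3. Return the supports of a kept candidate with the smallest $v$, or empty sets if none is kept.

The first lemma is the reason no condition number enters when $n\ge2$.

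**Lemma 4.2.** *If $n\ge2$, then $\mathbb Eg(\phi,\theta^*)\le0$ for every $\phi$. For every $n$ and every block with $k\in B(\theta^*,\theta)$,*

$$\mathbb E[g(\theta^*,\theta)\mid\text{active}]\ge c\kappa,\qquad \mathbb P(\text{active})\ge c/\omega .$$

*Proof.* Drop the index $k$. Multiplying $x$ by $\sqrt{\mathbf\Theta_{ii}}$ and dividing every $a_\theta$ by it does not change the votes or the active blocks. After this rescaling,

$$x=a+\xi,\qquad a=a_{\theta^*},$$

where $\xi$ is standard Gaussian and independent of the other columns. Each coordinate of $x$ has variance $L^2=\mathbf\Theta_{ii}\mathbf\Sigma_{ii}\ge1$. Put $b=a_\theta$.

Suppose that $\theta$ misses a true neighbor $j$. Given the columns other than $i$ and $j$, the vector $b$ is fixed. Each coordinate of $x_j$ has conditional variance at least $1/\mathbf\Theta_{jj}$, so each coordinate of $a$ has conditional variance at least $\kappa^2$. In distribution, we may therefore write

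$$a=a_0+\kappa\zeta, \tag{3}$$

where $\zeta$ is standard Gaussian and independent of the centered Gaussian pair $(a_0,b)$.

*Case $n\ge2$.* If $\bar a=\bar b$, the vote is zero. Otherwise its mean given $(a,b)$ is $2\Phi(z)-1$, where

$$z=\frac{\langle a,\bar a-\bar b\rangle}{|\bar a-\bar b|}\ge\tfrac12\operatorname{dist}(a,\mathbb Rb).$$

Indeed, $z=|a|\sin(\alpha/2)$ if $a$ and $b$ are nonzero and make an angle $\alpha$. The other cases are immediate. So the mean is nonnegative for every $\theta$, and antisymmetry of $g$ gives the first claim.

If $k\in B(\theta^*,\theta)$, project (3) onto a unit vector perpendicular to $b$. This shows that $\operatorname{dist}(a,\mathbb Rb)\ge\kappa/2$ with probability at least $1/2$. The mean vote is thus at least $c\kappa$.

*Case $n=1$.* Given $|x|$ and the other variables, $\operatorname{sign}x$ has mean $\tanh(|x|a)$. The conditional mean vote is therefore

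$$\big|\tanh(|x|a)-\tanh(|x|b)\big|. \tag{4}$$

The event $|a_0|\le1$ has probability at least $c/L$. Given $(a_0,b)$, with probability at least $c$ we have both $|\zeta|\le1$ and $|a-b|\ge\kappa/2$. On these events $|a|\le2$, so $1/4\le|x|\le1/2$ with conditional probability at least $c$. The block is then active, and (4) is at least $c\kappa$. Thus

$$\mathbb P(\text{active})\ge c/L,\qquad \mathbb E[g\,;\text{active}]\ge c\kappa/L .$$

Finally, $\mathbb P(\text{active})\le\mathbb P(|x|\le1)+\mathbb P(|a|\le1)\le C/L$, because $a$ has variance $L^2-1$. Since $L\le\sqrt\chi$, both claims follow. ∎

**Lemma 4.3.** *Let $Z_1,\dots,Z_m$ be independent. Let $g_t(\vartheta)\in[-2,2]$ be a fixed function of the signs of at most five polynomials of degree at most two in $\vartheta\in\mathbb R^v$, with coefficients depending on $t$ and $Z_t$. For $z\ge1$, with probability at least $1-e^{-z}$,*

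$$\sup_\vartheta\Big|\sum_t(g_t(\vartheta)-\mathbb Eg_t(\vartheta))\Big|\le C\sqrt{m(v+z)}.$$

*The same holds for averages of such families.*

*Proof.* Each of the at most $3^5$ sign conditions defines a class of VC dimension $O(v)$ [13]. Symmetrization and Dudley's entropy bound give $C\sqrt{m(v+1)}$ for the expected supremum. This bound passes to averages by convexity. The bounded differences inequality completes the proof. ∎

The lemma applies to our votes when one argument is $\theta^*$ and the other has a fixed pattern. For $n\ge2$, the vote comparing $a$ and $b$ is determined by the signs of

$$|a|^2,\quad |b|^2,\quad\langle x,a\rangle,\quad\langle x,b\rangle,\quad\langle x,a\rangle^2|b|^2-\langle x,b\rangle^2|a|^2 .$$

For $n=1$, use $\tanh\eta=\frac12\int_{-1}^1\operatorname{sign}(\eta-\operatorname{artanh}u)\,du$.

*Proof of Theorem 4.1(a).* Put $v^*=v(\theta^*)$. We show that, with high probability:

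* (i) $\theta^*$ is unbeaten;
* (ii) every unbeaten $\theta$ satisfies $|B(\theta^*,\theta)|\le\beta(v^*+v(\theta))$.

Fix the pattern of the other candidate, with $v$ changes. This fixes $B$ and $V$. If $v+v^*=0$, then $B$ is empty and there is nothing to prove. Otherwise we use at most three events, each failing with probability at most $e^{-9V}$. Summing over patterns and vertices bounds the total failure probability by $6p(pK)^{-6}\le1/(pK)$.

For $n\ge2$, claim (i) follows from Lemmas 4.2 and 4.3. For $n=1$, condition on $|x|$ and the other variables in every block. The variables $\operatorname{sign}x-\tanh\eta_{\theta^*}$ are then independent, centered and bounded. Their coefficients in $T(\phi,\theta^*)$ lie in $\{-1,0,1\}$, and at most $m(\phi,\theta^*)$ are nonzero. The coefficients are determined by the signs of $3K$ affine functions of at most $v$ parameters. So there are at most $(6K+1)^v$ coefficient vectors. Hoeffding's inequality and a union bound give (i).

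For (ii), condition on which blocks are active for the challenger $\theta^*$. The blocks remain independent. Lemmas 4.2 and 4.3 give, uniformly over the pattern,

$$T(\theta^*,\theta)\ge c\kappa m-C\sqrt{mV}.$$

An unbeaten $\theta$ therefore has $m\le CV/\kappa^2$. If $n\ge2$, then $m=\lfloor n/2\rfloor|B|$. If $n=1$, Chernoff's inequality gives $m\ge c|B|/\omega-CV$. In either case (ii) follows.

By (i) and (ii), step 2 keeps $\theta^*$. So the output $\widehat\theta$ has $v(\widehat\theta)\le v^*$. Step 2 gives $|B(\widehat\theta,\theta^*)|\le2\beta v^*$, and (ii) gives $|B(\theta^*,\widehat\theta)|\le2\beta v^*$. Vertex $i$ thus contributes at most $4\beta v^*$ errors. The values of $v^*$ sum to at most $N$ over the vertices. ∎

Suppose in particular that $n\ge2$ and the off-diagonal part is constant, with degree at most $d$. Restricting to constant candidates replaces $\log(pK)$ by $\log p$ in the proof. Each vertex then makes either $0$ or $K$ errors. So the graph is recovered exactly, with probability at least $1-1/p$, once

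$$nK\ge Cd\,\kappa^{-2}\log p .$$

This is the order obtained in [21] for identically distributed data. It persists when the entire diagonal changes arbitrarily after every second sample.

### 4.2 Lower bound

With one sample per graph, random diagonals can hide an edge of an ill-conditioned model.

**Lemma 4.4.** *Let $\kappa\le1/4$ and $12\le\chi<\infty$. For $\tau\in\{0,2\kappa\}$ there is a random $3\times3$ precision matrix with*

$$\mathbf\Theta_{12}=\mathbf\Theta_{23}=-1,\qquad\mathbf\Theta_{13}=-\tau,$$

*that satisfies the last two conditions defining $\mathcal F$. The marginal laws $P_\tau$ of one sample satisfy $\mathrm{KL}(P_{2\kappa}\|P_0)\le C\kappa^2/\sqrt\chi$.*

*Proof.* Put $L^2=\chi/12$. Draw $u=(u_1,u_3)$ from a fixed density $\pi$ that is the square of a smooth function supported in $[1,2]^2$. For $0\le\tau\le2\kappa$, define $\mathbf\Theta$ by the quadratic form

$$\frac{x_2^2}{L^2}+\frac{(x_1-u_1x_2)^2}{u_1}+\frac{(x_3-u_3x_2)^2}{u_3}+\tau u_1u_3\Big(\frac{x_1}{u_1}-\frac{x_3}{u_3}\Big)^2 .$$

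It has the stated off-diagonal entries. Also $\mathbf\Theta_{11},\mathbf\Theta_{33}\le2$ and $\mathbf\Theta_{22}\le5$, which gives the bound on partial correlations.

Put $\xi=(x_1-u_1x_2,\ x_3-u_3x_2)$. The last three terms depend on $x$ only through $\xi$. Hence $x_2\sim N(0,L^2)$ is independent of $(u,\xi)$. Given $u$, the vector $\xi$ has a Gaussian density $\varphi_\tau(u,\xi)$ with covariance $\mathbf C_\tau(u)\preceq2\mathbf I$. The variance inflation factors are therefore at most $12L^2$. The covariance is smooth in $(\tau,u)$, is uniformly nonsingular, and does not depend on $L$. Since the precision increases with $\tau$, we have $\varphi_\tau\le C\varphi_0$.

Given $x_2=t$, the vector $y=(x_1,x_3)$ has density

$$q_\tau(y)=\int\pi(u)\varphi_\tau(u,y-tu)\,du .$$

Let $F(u,\xi)=\frac12\pi(u)(\partial_\tau\mathbf C_\tau)\nabla_\xi\varphi_\tau$. The heat equation gives $\pi\,\partial_\tau\varphi_\tau=\operatorname{div}_\xi F$. The divergence of $u\mapsto F(u,y-tu)$ integrates to zero. So, for $t\ne0$,

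$$\partial_\tau q_\tau(y)=\int\operatorname{div}_\xi F\,du=\frac1t\int\operatorname{div}_uF\,du ,$$

where the integrands are evaluated at $\xi=y-tu$.

Both divergences are bounded in absolute value by $C\psi\pi\varphi_0$, where $\psi=(1+|\nabla\pi|/\pi)(1+|\xi|^3)$. Consequently,

$$|q_{2\kappa}(y)-q_0(y)|\le\frac{C\kappa}{1+|t|}\int\psi\,\pi\varphi_0\,du .$$

The choice of $\pi$ makes $\psi$ square integrable under $\pi\varphi_0$. By Cauchy–Schwarz,

$$\mathrm{KL}(q_{2\kappa}\|q_0)\le\int\frac{(q_{2\kappa}-q_0)^2}{q_0}\le\frac{C\kappa^2}{1+t^2}.$$

Integrate against the density of $x_2$, which is at most $1/L$. ∎

Letting $\chi\to\infty$ shows that with one sample per graph and no conditioning assumption, no number of graphs suffices to distinguish a path from a triangle.

*Proof of Theorem 4.1(b).* Form $q=\min(\lfloor p/3\rfloor,\lfloor N/8\rfloor)$ independent triples of variables. Let the remaining variables be independent standard Gaussians. In each triple, the edge $13$ can be on or off.

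For $n=1$, use Lemma 4.4, drawing the diagonals independently for every triple and graph. For $n\ge2$, use the precision matrices $\mathbf I$ and $\mathbf I+\kappa(e_1e_3^T+e_3e_1^T)$. In both cases, switching the edge on in one graph costs at most $Cn\kappa^2/\omega$ in Kullback–Leibler divergence.

Let $l=\lfloor c_1\varepsilon\rho/N\rfloor$, with $c_1$ small. The hypotheses give $1\le l\le K$. Divide time into $\lfloor K/l\rfloor$ windows of length $l$, and call a triple together with a window a *cell*. Form $N'=\lfloor N/8\rfloor$ disjoint groups of $h$ cells, where

$$h=\big\lfloor q\lfloor K/l\rfloor/N'\big\rfloor\ge256\,(pK)^\varepsilon .$$

The inequality follows from the upper restriction on $\rho$ when $c_1$ is small.

In each group, switch the edge on in one uniformly chosen cell. The first sum in the definition of $\mathcal F$ is at most $4q+4N'\le N$, so all these sequences are in the class. The divergence from the law with all cells off is at most

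$$CN'l\,n\kappa^2/\omega\le\tfrac18N'\log h .$$

Given an estimator, declare a cell on if vertex $3$ is reported as a neighbor of vertex $1$ in more than half of its graphs. Each misclassified cell costs at least $l/2$ errors. So $\mathrm{Err}\le N'l/8$ implies that at least $3N'/4$ of the chosen cells are decoded correctly.

If the data were independent of the choices, this event would have probability at most $2^{N'}h^{-3N'/4}\le h^{-N'/2}$. Fano's inequality bounds its actual probability by

$$\frac{\frac18N'\log h+\log2}{\frac12N'\log h}\le\frac12 .$$

Since $N'l/8\ge c\varepsilon\rho$, the proof is complete. ∎

### 4.3 Unfused entries at unknown positions

In Section 3 the unfused pairs were known. The tournament can dispense with this knowledge.

**Theorem 4.5.** *Allow each row to have an unknown set of at most $s$ unfused entries. These are edges of every graph, with partial correlations at least $\kappa$ in absolute value, and are otherwise arbitrary. Count each of them once in $N$. If $n\ge s+2$, there is an estimator with*

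$$\mathrm{Err}\le CN\kappa^{-4}\log(pK)$$

*with probability at least $1-1/(pK)$, with no restriction on degrees or eigenvalues.*

*Proof.* A candidate is now a set $A$ with $|A|\le s$, together with a sequence $\theta$ vanishing on $A$. Add $|A|$ to $v$ and add $A$ to every support. There are at most $(3pK)^v$ patterns, so the earlier union bound still applies.

Use $s+2$ rows of each data set, and append $s+1$ artificial independent standard Gaussian columns. The candidate defines a hyperplane in $\mathbb R^{s+2}$. It is spanned by the columns in $A$, by $a_\theta$ if $\theta^{(k)}\ne0$, and by as many artificial columns as needed. Vote $+1$ if the challenger's hyperplane is closer to $x$, $-1$ if it is farther, and $0$ in tied or degenerate cases. The cofactor normal is linear in the parameters of a pattern, so Lemma 4.3 applies.

Rescale so that $x=a+\xi$, as in Lemma 4.2, where $a$ now includes the unfused entries. The vector $a$ lies in the true hyperplane. Let $w^*$ be a unit normal of that hyperplane and $w$ a unit normal of the candidate's. The vote for the truth is the sign of

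$$\langle x,w-w^*\rangle\,\langle x,w+w^*\rangle .$$

Given the other columns, the two factors are independent Gaussians with common mean $\mu=\langle a,w\rangle$ and variances at most $4$. The mean vote is therefore at least $(2\Phi(|\mu|/2)-1)^2\ge0$.

If the candidate misses a true neighbor $j$, then $w$ does not depend on column $j$. As in (3), $|\mu|\ge\kappa/2$ with probability at least $1/2$, so the mean vote is at least $c\kappa^2$. The proof of Theorem 4.1(a) for $n\ge2$ now applies, with one block per graph and $\kappa^2$ in place of $\kappa$. ∎

### 4.4 A convex estimator

Algorithm 1 searches over patterns. When all eigenvalues lie in $[1/M,M]$, a penalized logistic regression is nearly as accurate, even for $n=1$. Constants here may depend on $M$.

Expand each coordinate of a candidate in the orthonormal Haar basis of a balanced binary splitting of $\{1,\dots,K\}$. Let $\|\theta\|_{\rm H}$ be the sum of the absolute values of all coefficients. For vertex $i$, minimize over $|\theta^{(k)}|\le M$ the convex function

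$$\sum_k\ \sum_{\text{rows }y\text{ of }\mathbf X^{(k)}}\mathbf 1\{|y_i|\le1\}\log\Big(1+e^{2y_i\langle\theta^{(k)},y_{-i}\rangle}\Big)+\lambda\|\theta\|_{\rm H}, \tag{5}$$

where $\lambda=C_2\sqrt{n\log(pK)}$ and $C_2$ is large enough.

**Theorem 4.6.** *On the members of $\mathcal F$ with eigenvalues in $[1/M,M]$, the matrices assembled from the minimizers of (5) satisfy, with probability at least $1-1/(pK)$,*

$$\sum_k\|\widehat{\mathbf J}^{(k)}-\mathbf J^{(k)}\|_F^2\le\frac{C(N+p)\log(2K)\log(pK)}{n}.$$

*Thresholding at $\kappa/(2M)$ makes $\mathrm{Err}$ at most $4M^2/\kappa^2$ times this bound.*

*Proof.* We follow van de Geer's argument for Lipschitz losses [24]. Each term of the loss is the negative conditional log likelihood of $\operatorname{sign}y_i$, times an indicator that depends only on $|y_i|$. So its expected gradient vanishes at $\theta^*$. Its expected Hessian at $\theta$ in direction $\delta$ is

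$$\mathbb E\Big[\mathbf 1\{|y_i|\le1\}\,y_i^2\langle\delta,y_{-i}\rangle^2\cosh^{-2}(y_i\langle\theta,y_{-i}\rangle)\Big]\ge c_2|\delta|^2 .$$

Indeed, $1/2\le|y_i|\le1$ has probability at least $c$. Given such a $y_i$, we have $|\langle\delta,y_{-i}\rangle|\ge|\delta|/(2\sqrt M)$ with probability at least $0.6$, and $|\langle\theta,y_{-i}\rangle|\le C$ with probability at least $0.9$.

The expected excess loss at $\theta^*+\Delta$ is thus at least $\alpha|\Delta|^2$, where $\alpha=c_2n/2$. The sequence $\theta^*$ has at most $t=(v^*+1)(1+\lceil\log_2K\rceil)$ nonzero Haar coefficients. Put $r=8\lambda t/\alpha$.

Let $Z$ be the supremum of the absolute centered excess loss over feasible $\Delta$ with $\|\Delta\|_{\rm H}\le r$. By symmetrization and contraction [17, Theorem 4.12], the exponential moments of $Z$ are bounded by those of $4r$ times the largest absolute value of at most $pK$ sums. Each sum is sub-Gaussian with variance proxy $Cn$, because $|y_i|\le1$ and the Haar vectors have unit norm. Hence $Z\le\lambda r/4$ with probability at least $1-(pK)^{-2}$.

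Let $\Delta$ be $\widehat\theta-\theta^*$, scaled down if necessary to have $\|\Delta\|_{\rm H}=r$. By convexity, the objective at $\theta^*+\Delta$ is no larger than at $\theta^*$. Splitting the Haar coefficients according to the support of $\theta^*$ gives

$$\alpha|\Delta|^2+\lambda\|\Delta\|_{\rm H}\le\frac{\lambda r}4+2\lambda\sqrt t\,|\Delta|\le\frac{\lambda r}2+\frac\alpha2|\Delta|^2 .$$

So $\|\Delta\|_{\rm H}\le r/2$, no scaling took place, and $|\Delta|^2\le8\lambda^2t/\alpha^2$. Sum over the vertices.

Every nonzero entry has absolute value at least $\kappa/M$. Each wrong neighborhood therefore contributes at least $\kappa^2/(4M^2)$ to the squared error. ∎

## 5 Conclusion

The number of samples per graph that a fused model needs is determined by the entries that are not fused. For estimation at the parametric rate, the threshold is the first dimension in which the pair ceases to be globally linked. For the model underlying FMGL, one sample per graph suffices when the matrices are well conditioned. Two samples are necessary and sufficient for graph recovery that is uniform in the condition number.

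Three questions remain open. For globally linked pairs, Theorem 3.1 rules out the parametric rate but does not identify the slower rate, and it does not assert inconsistency. Its constants depend on $H$ in a way that we have not quantified. Finally, our guarantees without eigenvalue bounds use exhaustive search, while the convex estimator needs such bounds and loses a logarithmic factor.
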